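# Ground-Truth Explanations by Random Padding, for Classifiers with Few Contrastive Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract**

An abductive explanation that is certain to remain valid as a sample of $n$ points grows must keep all but $\log_2 n$ of the $m$ features. We show that this barrier falls if a small failure probability is allowed and the classifier has few contrastive explanations, at most $s$ per instance on average. Take binary features under the uniform distribution, and fix $k$, $\delta$ and $\varepsilon\le 2/3$. For a random instance, with probability $1-\delta$, every sample-based explanation with at most $k$ features becomes a ground-truth explanation once a random $\varepsilon$-fraction of the features is added to it. Up to polylogarithmic factors, $s^{\lambda}$ random sample points suffice, where $\lambda=\log(2-\varepsilon)/\log(2/(2-\varepsilon))$. When $s$ is a fixed power of $m$, this exponent is optimal, even for decision trees and adaptive queries. The proof rests on a sharp inequality for the probability that a random subcube meets a set. Polynomial bounds also hold for finite domains and correlated features, provided each value has at least constant probability given the other features.

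## 1 Introduction

Logic-based Explainable Artificial Intelligence (XAI) explains a prediction by a set of features whose values force it. Such an *abductive* explanation has no counterexample. Proving this requires reasoning about the model, which may be too complex or simply unavailable. Model-agnostic methods check the explanation against a sample of predictions instead (Cooper and Amgoud 2023; Rudin and Shaposhnik 2023; Marques-Silva, Lefebre-Lobaina, and Martinez 2025). The risk is that the next point added to the sample refutes it.

Mencía et al. (2026) determined when this risk is zero. The explanations that survive every extension of the sample, called *monotonic*, are those derivable by consensus, and every point they cover must already be in the sample. With $m$ features and $n$ sample points, they therefore keep at least $m-\log_2 n$ features. That work leaves open whether a probabilistic relaxation of monotonicity gives shorter explanations, and how much is gained by choosing the sample actively. The usual probabilistic explanations do not settle the matter. They tolerate a small fraction of counterexamples, so a large enough sample may still refute them.

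This paper answers both questions for classifiers with few contrastive explanations (CXps), that is, few minimal sets of features whose change can alter a prediction. We keep the logical notion of explanation intact, and allow only the procedure that computes it to fail, with probability $\delta$. When it succeeds, no future sample of the classifier can refute its output. The procedure takes a short sample-based explanation and adds each feature to it with probability $\varepsilon$. We call this *padding*.

Suppose the classifier has at most $s$ CXps per instance on average. Unless stated otherwise, features are binary, and the instance and the sample are uniformly random. We prove the following.

1. **Padding makes explanations exact** (Theorem 2). Fix $k$, $\delta$ and $\varepsilon\le2/3$. With probability $1-\delta$, every sample-based explanation with at most $k$ features is a ground-truth explanation after padding. Up to factors polylogarithmic in $s$ and $m$, this takes $s^{\lambda(\varepsilon)}$ sample points, where
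$$\lambda(\varepsilon)=\frac{\log(2-\varepsilon)}{\log(2/(2-\varepsilon))}.$$
2. **The exponent is optimal** (Theorems 5 and 6). When $s$ is a fixed power of $m$, no explainer reaches size $\varepsilon m$ with a smaller exponent. This holds for adaptive queries, and for decision trees in which half of the instances have a one-feature explanation.
3. **The method extends.** For fixed $k$, $\delta$ and $\varepsilon$, polynomial samples suffice for finite domains and correlated features, if each value has at least constant probability given the other features (Theorem 3). For decision trees available as oracles, the bound $k$ can be dropped and the running time remains polynomial (Theorem 4).

Table 1 shows the resulting trade-off. The explanations still have linear size, which the lower bound shows to be unavoidable. We also prove that the failure probability, some assumption on the classifier, and the randomness of the instance are each needed.

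| Sample size | $s$ | $s^2$ | $s^3$ | $s^{10}$ | $s^a$, $a\ge1$ |
|---|---|---|---|---|---|
| Consensus | 1 | 1 | 1 | 1 | 1 |
| Padding (optimal) | 0.586 | 0.413 | 0.318 | 0.122 | $2(1-2^{-1/(a+1)})$ |

Table 1: Limiting fraction of features kept, in the setting of Theorem 6.

Sections 2 and 3 give the notation and review related work. Section 4 introduces and analyzes padded explanations, and Section 5 deals with their computation. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Preliminaries

**Basic definitions.** The features are $\mathcal F=\{1,\dots,m\}$, with finite domains $\mathbb D_i$ of size at least two. A classifier is a function $\kappa$ from $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$ to a set of classes. We allow it to be constant. For a class $c$, let $N_c=\{\mathbf x\mid\kappa(\mathbf x)\ne c\}$. We identify an instance with its point $\mathbf v$, and write
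$$\mathsf{diff}(\mathbf v,\mathbf z)=\{i\mid v_i\ne z_i\},\qquad \mathsf{dom}(\mathcal X,\mathbf v)=\{\mathbf x\mid x_i=v_i\text{ for all }i\in\mathcal X\}.$$
A *box* is a nonempty product $T=T_1\times\dots\times T_m$ with $T_i\subseteq\mathbb D_i$. Over binary features, boxes are called *subcubes*. We write $\log$ for $\log_2$.

**Logic-based explanations.** Let $c=\kappa(\mathbf v)$. A set $\mathcal X\subseteq\mathcal F$ is a (ground-truth) *weak abductive explanation* (WAXp) of $\mathbf v$ if $\mathsf{dom}(\mathcal X,\mathbf v)\cap N_c=\emptyset$. A set $\mathcal Y$ is a *weak contrastive explanation* (WCXp) if it contains $\mathsf{diff}(\mathbf v,\mathbf z)$ for some $\mathbf z\in N_c$. The subset-minimal ones are the AXps and CXps. Every WAXp intersects every WCXp (Ignatiev et al. 2020).

**Samples and explainers.** A set $\mathcal X$ is a *sample-based* WAXp (sbWAXp) if $\mathsf{dom}(\mathcal X,\mathbf v)\cap N_c$ contains no sample point. A WAXp is an sbWAXp for every sample of $\kappa$, and WAXps for different classes have disjoint domains. Hence WAXps stay valid as the sample grows, and they are coherent.

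An *explainer with $n$ queries* is a randomized algorithm that receives $\mathbf v$ and $\kappa(\mathbf v)$, evaluates $\kappa$ on at most $n$ adaptively chosen points, and returns a set of features. It *errs* if this set is not a WAXp. It can always avoid an error by returning $\mathcal F$. Drawing a random sample is a special case of querying.

**Counting CXps.** Given a distribution $\mu$ on $\mathbb F$, let $\sigma(\kappa)$ be the expected number of CXps of $\mathbf v\sim\mu$. Throughout, $s\ge1$.

A *cover* of $\kappa$ is a family of boxes whose union is $\mathbb F$ and on each of which $\kappa$ is constant. The leaves of a decision tree form a cover, as do the rules of a consistent and exhaustive rule set. The following fact is standard.

**Lemma 1.** *Let $\kappa(\mathbf z)\neq\kappa(\mathbf v)$, and suppose that resetting any one feature $i\in\mathsf{diff}(\mathbf v,\mathbf z)$ of $\mathbf z$ to $v_i$ gives the class $\kappa(\mathbf v)$. If $T$ is a box of a cover and $\mathbf z\in T$, then $\mathsf{diff}(\mathbf v,\mathbf z)=\{i\mid v_i\notin T_i\}$. In particular, a classifier with a cover of size $s$ has at most $s$ CXps per instance.*

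*Proof.* If $v_i\notin T_i$, then $v_i\ne z_i$. If $v_i\in T_i$ and $v_i\ne z_i$, then resetting $i$ stays in $T$ and keeps the class of $\mathbf z$, against the assumption. Finally, every CXp equals $\mathsf{diff}(\mathbf v,\mathbf z)$ for some $\mathbf z$ as in the statement. □

Having few CXps is more general than having a small cover. Parity has $m$ CXps per instance, but its only cover has $2^m$ boxes.

## 3 Related Work

Monotonicity and coherence are among the axioms for sample-based explainers studied by Amgoud, Cooper, and Debbaoui (2024). Mencía et al. (2026) characterized the monotonic explanations, which is our starting point. The count in Lemma 2 uses the same correspondence as their *maximal witnesses*.

Probabilistic explanations bound the fraction of counterexamples (Ribeiro, Singh, and Guestrin 2018; Wäldchen et al. 2021; Koriche et al. 2024). Blanc, Lange, and Tan (2021) compute short ones from queries, for most instances under the uniform distribution. Proposition 1 below turns short and sufficiently precise explanations of this kind into exact ones.

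The closest work on exact explanations of black boxes is by Blanc et al. (2022). They use $O(2^KK\log m)$ random examples when *every* point has a WAXp of size at most $K$. Far fewer queries suffice for monotone classifiers (Blanc et al. 2022; Gupta and Manoj 2022). These results do not cover small decision trees, since a tree with $m+1$ leaves can have $K=m$.

That random restrictions falsify long conjunctions is a classical tool (Håstad 1986). Relating the size of a set to the isolation of its points goes back to Paturi, Pudlák, and Zane (1999), whose work also suggested Lemma 3. Lovett, Wu, and Zhang (2020) study restrictions that fix few variables, and bound from below the probability that such a restriction meets a set. Our Theorem 1 bounds it from above and is, to our knowledge, new. We use their main result in the following form.

**Fact 1** (Lovett, Wu, and Zhang 2020, Theorem 1.1)**.** *Let $k\ge1$ and $0<\eta\le1/2$. Every family of subcubes of $\{0,1\}^m$, each fixing at most $k$ features, has a subfamily of size $(2+\frac1k\log\frac1\eta)^{O(k)}$ whose union misses at most $\eta2^m$ points of the union of the family.*

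The hybrid points of Section 5 come from the monotone theory of Bshouty (1995). Similar points are used to explain nearest-neighbor classifiers (Barceló et al. 2025).

## 4 Explanations by Padding

In Sections 4.1 to 4.3, $\mathbb F=\{0,1\}^m$ and $\mu$ is uniform.

### 4.1 The Padding Operation

**Definition 1** (Padding)**.** *An $\varepsilon$-padding is a random set $\mathcal R$ that contains each feature independently with probability $\varepsilon$. Padding a set $\mathcal X$ yields $\mathcal X\cup\mathcal R$.*

The instance $\mathbf v\sim\mu$, the $n$ sample points (also drawn from $\mu$) and the padding are all independent. We write
$$Q=\mathsf{dom}(\mathcal R,\mathbf v),\qquad \theta=\log\frac{2}{2-\varepsilon}.$$
Thus $2^{-\theta}=1-\varepsilon/2$ and $\lambda(\varepsilon)=(1-\theta)/\theta$. In the subcube $Q$, each feature is independently free with probability $1-\varepsilon$, and fixed to each value with probability $\varepsilon/2$. Since $\mathsf{dom}(\mathcal X\cup\mathcal R,\mathbf v)=\mathsf{dom}(\mathcal X,\mathbf v)\cap Q$, padding repairs $\mathcal X$ exactly when $Q$ avoids all its counterexamples.

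**Example 1.** *Let $m=100$, and let $\kappa(\mathbf x)=1$ if and only if $x_1=1$ and at least one of $x_2,\dots,x_{41}$ is 0. For an instance of class 1, the set $\{1\}$ is not a WAXp. Its counterexamples have density $2^{-40}$, so a million random points will almost surely not refute it. A consensus-based explanation from these points keeps at least 81 features. With $\varepsilon=1/4$, padding $\{1\}$ gives about 26 features, and fails to exclude the counterexamples with probability at most $(7/8)^{40}<0.005$.*

### 4.2 The Padding Inequality

In Example 1 the counterexamples form a subcube, and it is enough to break one of its conditions. A general set has no such description. We measure instead how isolated its points are.

**Definition 2** (Isolating set)**.** *Let $\mathbf z\in N\subseteq\{0,1\}^m$. A set $\mathcal Y\subseteq\mathcal F$ isolates $\mathbf z$ in $N$ if no other point of $N$ agrees with $\mathbf z$ outside $\mathcal Y$. The family of these sets, which always contains $\emptyset$, is denoted $K_N(\mathbf z)$.*

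**Theorem 1.** *Let $0<\varepsilon\le2/3$. For every $N\subseteq\{0,1\}^m$,*
$$\Pr[Q\cap N\ne\emptyset]\;\le\;2^{-m}\sum_{\mathbf z\in N}|K_N(\mathbf z)|^{1-\theta}.$$
*Equality holds when $N$ is a subcube.*

*Proof.* Let $\gamma=1-\theta$, so that $2^\gamma=2-\varepsilon$. We first show that
$$\varepsilon A^\gamma+2(1-\varepsilon)B^\gamma\le(A+B)^\gamma\qquad\text{whenever }A\ge B>0.\tag{1}$$
Let $f(t)=(1+t)^\gamma-\varepsilon t^\gamma$. Then $f(1)=2(1-\varepsilon)$, and for $t\ge1$,
$$f'(t)=\gamma t^{-\theta}\Big[\Big(\frac t{1+t}\Big)^{\theta}-\varepsilon\Big]\ge\gamma t^{-\theta}\Big(1-\frac{3\varepsilon}2\Big)\ge0 .$$
Hence $f(A/B)\ge 2(1-\varepsilon)$, which is (1).

Write $\varphi(N)=\Pr[Q\cap N\ne\emptyset]$. We proceed by induction on $m$.

*Base case ($m=0$).* Both sides are 0 if $N$ is empty, and 1 otherwise.

*Inductive case ($m>0$).* For $b\in\{0,1\}$ let $N^b=\{\mathbf u\mid(b,\mathbf u)\in N\}$, and let $N^*=N^0\cup N^1$. Conditioning on the first feature of $Q$ gives
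$$\varphi(N)=\tfrac\varepsilon2\varphi(N^0)+\tfrac\varepsilon2\varphi(N^1)+(1-\varepsilon)\varphi(N^*).$$
For $\mathbf z=(b,\mathbf u)\in N$, let $A_{\mathbf z}=|K_{N^b}(\mathbf u)|$ and $B_{\mathbf z}=|K_{N^*}(\mathbf u)|$. Since $N^b\subseteq N^*$, we have $A_{\mathbf z}\ge B_{\mathbf z}\ge1$. Let $d_{\mathbf z}\in\{1,2\}$ count how many of $(0,\mathbf u)$ and $(1,\mathbf u)$ are in $N$. We apply the inductive hypothesis to the three sets, and share the term of each $\mathbf u\in N^*$ equally among its preimages in $N$. This gives
$$\varphi(N)\le2^{-m}\sum_{\mathbf z\in N}\Big[\varepsilon A_{\mathbf z}^\gamma+\frac2{d_{\mathbf z}}(1-\varepsilon)B_{\mathbf z}^\gamma\Big].$$
It remains to bound each bracket by $|K_N(\mathbf z)|^\gamma$. The members of $K_N(\mathbf z)$ that omit feature 1 are exactly those of $K_{N^b}(\mathbf u)$. There are two cases.

- If $d_{\mathbf z}=2$, the bracket is at most $A_{\mathbf z}^\gamma\le|K_N(\mathbf z)|^\gamma$.
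- If $d_{\mathbf z}=1$, then for $1\notin\mathcal Y$, the set $\mathcal Y\cup\{1\}$ isolates $\mathbf z$ in $N$ if and only if $\mathcal Y$ isolates $\mathbf u$ in $N^*$. So $|K_N(\mathbf z)|=A_{\mathbf z}+B_{\mathbf z}$, and (1) applies.

Finally, if $N$ is a subcube that fixes $L$ features, then $|K_N(\mathbf z)|=2^L$ for all $\mathbf z\in N$, and both sides equal $(1-\varepsilon/2)^L=\mu(N)^\theta$. □

Some restriction on $\varepsilon$ is needed. For $N=\{00,11\}$ and $\varepsilon=0.9$, the left side is $0.595$ and the right side is below $0.582$.

The theorem is useful because isolating sets are CXps, seen from the counterexample.

**Lemma 2.** $\;2^{-m}\sum_c\sum_{\mathbf z\in N_c}\big(|K_{N_c}(\mathbf z)|-1\big)=\sigma(\kappa)$.

*Proof.* Let $\mathcal Y\ne\emptyset$, and let $\mathbf w$ and $\mathbf z$ differ exactly on $\mathcal Y$. Among the points that agree with them outside $\mathcal Y$, all except $\mathbf z$ differ from $\mathbf w$ on a proper subset of $\mathcal Y$. Hence $\kappa(\mathbf w)=c$ and $\mathcal Y$ is a CXp of $\mathbf w$ if and only if $\mathbf z\in N_c$ and $\mathcal Y$ isolates $\mathbf z$ in $N_c$. So the double sum counts each pair of an instance and one of its CXps once. □

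### 4.3 Padded WAXps

An explanation is chosen after seeing the instance, so we must repair all the candidates at once. Given $k$, an *$\eta$-rule* is a pair $(T,c)$, where $T$ is a subcube that fixes at most $k$ features and $\mu(N_c\mid T)\le\eta$. Its *exceptions* are the points of $T\cap N_c$.

**Proposition 1.** *There is an absolute constant $C\ge1$ with the following property. If $k\ge1$, $0<\varepsilon\le2/3$, $0<\eta\le1/2$ and $\sigma(\kappa)\le s$, then $Q$ contains an exception of some $\eta$-rule with probability at most*
$$\Big(2+\frac1k\log\frac1\eta\Big)^{Ck}s^{1-\theta}\eta^{\theta}.\tag{2}$$

*Proof.* Let $E_c\subseteq N_c$ be the set of all exceptions of $\eta$-rules with class $c$, and let $e=\sum_c\mu(E_c)$.

First, exceptions are rare. Apply Fact 1 to the subcubes of the $\eta$-rules with class $c$, and let $J$ be its bound on the size of the subfamily. Each retained rule has exceptions of measure at most $\eta$, so $\mu(E_c)\le(J+1)\eta$. A class that has an $\eta$-rule has measure at least $2^{-k-1}$, so there are at most $2^{k+1}$ such classes. Thus
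$$e\le2^{k+1}(J+1)\eta.\tag{3}$$

Second, a point is not much more isolated in $E_c$ than in $N_c$. Let $\mathbf z$ be an exception of $(T,c)$, let $\mathcal X$ be the set of features fixed by $T$, and let $\mathcal Y\in K_{E_c}(\mathbf z)$. A point of $N_c$ that agrees with $\mathbf z$ outside $\mathcal Y\setminus\mathcal X$ lies in $T$, hence in $E_c$, and so it equals $\mathbf z$. Therefore $\mathcal Y\setminus\mathcal X\in K_{N_c}(\mathbf z)$, and
$$|K_{E_c}(\mathbf z)|\le2^k|K_{N_c}(\mathbf z)|.$$

We now apply Theorem 1 to each $E_c$, followed by Hölder's inequality and Lemma 2:
$$\sum_c\Pr[Q\cap E_c\ne\emptyset]\le2^k\,2^{-m}\sum_c\sum_{\mathbf z\in E_c}|K_{N_c}(\mathbf z)|^{1-\theta}\le2^k(s+e)^{1-\theta}e^\theta .$$
If $e\le1$, the probability in the statement is thus at most $2^{k+1}s^{1-\theta}e^\theta$. If $e>1$, this bound is trivial. Substituting (3) gives (2). □

The bound (2) does not depend on $m$, although there may be about $m^k$ rules. We can now prove the main upper bound.

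**Theorem 2.** *Let the features be binary and $\mu$ uniform. Let $m\ge2$, $k\ge1$, $0<\varepsilon\le2/3$ and $0<\delta\le1/2$. For every classifier with $\sigma(\kappa)\le s$ and every $n\ge n_0$, the following holds with probability at least $1-\delta$ over the instance, the sample and the padding:*

> *for every sbWAXp $\mathcal X$ with $|\mathcal X|\le k$, the set $\mathcal X\cup\mathcal R$ is a ground-truth WAXp.*

*Here one can take*

*(a) $n_0=\big(s/(\delta\varepsilon^k)\big)^{O(1/\varepsilon)}\log m$ in general, and*

*(b) $n_0=O\big(s^{\lambda(\varepsilon)}(\log 2s)^{O(1)}\log m\big)$ for fixed $k$, $\varepsilon$ and $\delta$.*

*Proof.* Choose $\eta\le1/2$ so that (2) is at most $\delta/2$, and let
$$n_0=\big\lceil2^k\eta^{-1}\ln\big(2(m+1)^k/\delta\big)\big\rceil .$$
Fix $\mathbf v$ and let $c=\kappa(\mathbf v)$. If $|\mathcal X|\le k$ and $(\mathsf{dom}(\mathcal X,\mathbf v),c)$ is not an $\eta$-rule, each sample point refutes $\mathcal X$ with probability at least $2^{-k}\eta$. There are at most $(m+1)^k$ such sets. So, with probability at least $1-\delta/2$, every sbWAXp with at most $k$ features defines an $\eta$-rule.

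By Proposition 1, with probability at least $1-\delta/2$, no $\eta$-rule has an exception in $Q$. When both events occur, $\mathsf{dom}(\mathcal X,\mathbf v)\cap Q\cap N_c=\emptyset$ for each of these sbWAXps, as claimed.

It remains to choose $\eta$. For (a), use $2+t\le(2/a)\exp(at)$ with $a=\varepsilon/(4C)$, together with $\theta\ge\varepsilon/(2\ln2)$. They show that the first factor of (2) is at most $(8C/\varepsilon)^{Ck}\eta^{-\theta/2}$. Hence $\eta^{-1}=\big(2s(8C/\varepsilon)^{Ck}/\delta\big)^{2/\theta}$ suffices.

For (b), take $\eta^{-1}=s^{\lambda(\varepsilon)}t$ with $t=(D\log2s)^D$. Since $\lambda(\varepsilon)\theta=1-\theta$, the value of (2) is at most $(2+\lambda(\varepsilon)\log s+\log t)^{Ck}\,t^{-\theta}$. This is at most $\delta/2$ when the constant $D$ is large enough in terms of $k$, $\varepsilon$ and $\delta$. □

The theorem does not depend on how $\mathcal X$ was found, so padding can be applied after any sample-based explainer. By (a), for fixed $\varepsilon$ and $\delta$ the sample remains polynomial when $k=O(\log s)$.

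### 4.4 Finite Domains and Correlated Features

We now allow arbitrary finite domains, at the cost of a larger exponent.

**Definition 3** (Smoothness)**.** *Let $\rho>0$. A distribution $\mu$ with full support on $\mathbb F$ is $\rho$-smooth if every value of every feature has probability at least $\rho$, conditional on any values of all the other features.*

Fixing some features preserves smoothness. Any distribution becomes smooth if each feature is independently replaced by a uniform value with some constant probability.

Let $\mathsf{Min}_N(\mathbf v)$ be the family of minimal sets among the sets $\mathsf{diff}(\mathbf v,\mathbf z)$ with $\mathbf z\in N$. It is $\{\emptyset\}$ if $\mathbf v\in N$. For $0<\varepsilon<1$, put
$$\alpha=\frac{\varepsilon}{1+2\ln(1/\rho)},\qquad\theta_\rho=\frac\alpha{1+\alpha}.$$

**Lemma 3.** *If $\mu$ is $\rho$-smooth and $N\ne\emptyset$, then*
$$\mathbb E_{\mathbf v\sim\mu}\sum_{\mathcal Y\in\mathsf{Min}_N(\mathbf v)}(1-\varepsilon)^{-|\mathcal Y|}\ge\mu(N)^{-\alpha}.$$

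*Proof.* We use induction on $m$. For $m=0$, both sides are 1.

For $a\in\mathbb D_1$, let $\pi(a)\ge\rho$ be the probability that $x_1=a$, and let $\mu_a$ be the conditional distribution of the other features. Let $N^a=\{\mathbf u\mid(a,\mathbf u)\in N\}$ and $N^*=\bigcup_aN^a$. Let $A=\{a\mid N^a\ne\emptyset\}$ and $q=\pi(A)$. Write $\mathbf v=(a,\mathbf u)$.

If $a\in A$, then $\mathsf{Min}_N(\mathbf v)\supseteq\mathsf{Min}_{N^a}(\mathbf u)$. By the inductive hypothesis and Jensen's inequality, these values of $a$ contribute at least
$$\sum_{a\in A}\pi(a)\,\mu_a(N^a)^{-\alpha}\ge q^{1+\alpha}\mu(N)^{-\alpha}.$$

If $a\notin A$, then $\mathsf{Min}_N(\mathbf v)$ consists of the sets $\mathcal Y\cup\{1\}$ with $\mathcal Y\in\mathsf{Min}_{N^*}(\mathbf u)$. By smoothness, $\mu_a(N^*)\le\mu(\mathbb D_1\times N^*)/\rho\le\mu(N)/\rho^2$. By the inductive hypothesis, these values contribute at least
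$$(1-q)\frac{\rho^{2\alpha}}{1-\varepsilon}\,\mu(N)^{-\alpha}\ge(1-q)(1+\alpha)\,\mu(N)^{-\alpha},$$
because $\rho^{2\alpha}/(1-\varepsilon)\ge\exp(\varepsilon-2\alpha\ln(1/\rho))=\exp(\alpha)$.

Bernoulli's inequality gives $q^{1+\alpha}+(1-q)(1+\alpha)\ge1$, which completes the induction. □

**Proposition 2.** *Let $\mu$ be $\rho$-smooth, $N\subseteq\mathbb F$, and $M=\mathbb E_{\mathbf v\sim\mu}|\mathsf{Min}_N(\mathbf v)|$. Then $\Pr[Q\cap N\ne\emptyset]\le M^{1-\theta_\rho}\mu(N)^{\theta_\rho}$.*

*Proof.* Let $\nu=\mu(N\mid Q)$, so that $\mathbb E\nu=\mu(N)$. Draw $\mathbf w$ from $\mu(\cdot\mid Q)$. Then $\mathbf w$ has distribution $\mu$ and is independent of $\mathcal R$. Moreover, $\mathsf{Min}_{N\cap Q}(\mathbf w)$ consists of the members of $\mathsf{Min}_N(\mathbf w)$ that avoid $\mathcal R$. Applying Lemma 3 inside $Q$ and averaging gives
$$\mathbb E[\nu^{-\alpha};\,\nu>0]\le\mathbb E\sum_{\mathcal Y\in\mathsf{Min}_N(\mathbf w)}(1-\varepsilon)^{-|\mathcal Y|}\,\mathbf 1[\mathcal Y\cap\mathcal R=\emptyset]=M.$$
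When $\nu>0$ we have $1=(\nu^{-\alpha})^{1-\theta_\rho}\nu^{\theta_\rho}$, so Hölder's inequality gives the claim. □

**Theorem 3.** *Let $\mu$ be $\rho$-smooth, $0<\varepsilon<1$, $0<\delta\le1/2$ and $\sigma(\kappa)\le s$. The conclusion of Theorem 2 holds for all*
$$n\ge\rho^{-k}\big(4s(m+1)^k/\delta\big)^{1/\theta_\rho}\ln\big(2(m+1)^k/\delta\big).$$

*Proof.* Let $\eta=\big(\delta/(4s(m+1)^k)\big)^{1/\theta_\rho}<1/2$. Fixing at most $k$ features leaves measure at least $\rho^k$. As in Theorem 2, with probability at least $1-\delta/2$, every sbWAXp $\mathcal X$ with $|\mathcal X|\le k$ therefore satisfies $\mu(N_{\kappa(\mathbf v)}\mid\mathsf{dom}(\mathcal X,\mathbf v))\le\eta$.

Fix $\mathcal X$. Its assignments partition $\mathbb F$ into boxes $T$, each having at most one class $c$ with $\mu(N_c\mid T)\le\eta$. Consider such a pair $(T,c)$. For $\mathbf w\in T$, the family $\mathsf{Min}_{N_c\cap T}(\mathbf w)$ is $\{\emptyset\}$ or consists of CXps of $\mathbf w$. Let $\sigma_T$ be the expected number of CXps conditional on $T$. Proposition 2, applied inside $T$, gives
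$$\Pr[Q\cap T\cap N_c\ne\emptyset\mid\mathbf v\in T]\le(1+\sigma_T)\,\eta^{\theta_\rho}.$$
Averaging over $T$ yields at most $2s\eta^{\theta_\rho}$, and summing over $\mathcal X$ yields at most $\delta/2$. □

## 5 Computing Padded Explanations

For fixed $k$, an sbWAXp with at most $k$ features can be found, if one exists, by exhaustive search in time $O(nm^{k+1})$. For classifiers with a small cover, oracle access gives polynomial time with no bound on $k$. The algorithm never sees the cover.

Let $c=\kappa(\mathbf v)$. The algorithm maintains a family $\mathcal H$ of WCXps, initially empty, and repeats three steps.

1. Compute a hitting set $\mathcal X$ of $\mathcal H$ greedily, and shrink it to a subset-minimal one.
2. For each sample point $\mathbf a$, query the *hybrid* point that agrees with $\mathbf v$ on $\mathcal X\cup\mathcal R$ and with $\mathbf a$ elsewhere. If all hybrids have class $c$, return $\mathcal X\cup\mathcal R$.
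3. Otherwise take a hybrid $\mathbf z\in N_c$. While some feature $i$ with $z_i\ne v_i$ can be reset to $v_i$ without leaving $N_c$, reset it. Add $\mathsf{diff}(\mathbf v,\mathbf z)$ to $\mathcal H$.

Let $\vartheta=\theta$ for the uniform distribution on binary features, and $\vartheta=\theta_\rho$ for other $\rho$-smooth distributions.

**Theorem 4.** *Suppose $\kappa$ has a cover of size $s$, as a decision tree with $s$ leaves does. The algorithm makes at most $s(n+m^2)$ queries and runs in time polynomial in $s$, $n$ and $m$. Moreover:*

*(a) $|\mathcal X|$ is at most $1+\ln s$ times the size of a smallest AXp of $\mathbf v$;*

*(b) every WAXp contained in $\mathcal X\cup\mathcal R$ contains $\mathcal X$;*

*(c) if $\mu$ is smooth, $0<\varepsilon<1$ and $n\ge(2s/\delta)^{1/\vartheta}\ln(2s/\delta)$, then $\mathcal X\cup\mathcal R$ is a WAXp with probability at least $1-\delta$ over the instance, the sample and the padding.*

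*Proof.* A set added in Step 3 is a WCXp disjoint from $\mathcal X\cup\mathcal R$, so it is new. By Lemma 1, it is determined by a box of the cover whose class is not $c$. Hence there are at most $s$ rounds, each with at most $n+m^2$ queries.

Every AXp hits $\mathcal H$, so (a) follows from the guarantee of the greedy algorithm (Johnson 1974). By minimality, each $i\in\mathcal X$ is the only feature of $\mathcal X$ in some member of $\mathcal H$. This member avoids $\mathcal R$, which proves (b).

For (c), let $\tau=(\delta/(2s))^{1/\vartheta}$. A box $T$ meets $Q$ with probability at most $\mu(T)^\vartheta$. In the uniform binary case, both quantities equal $(1-\varepsilon/2)^L$, where $T$ fixes $L$ features. Otherwise this is Proposition 2 with $M=1$.

So, with probability at least $1-\delta/2$, no box of the cover with measure below $\tau$ meets $Q$. With probability at least $1-s\exp(-n\tau)\ge1-\delta/2$, every other box of the cover contains a sample point.

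Assume both events, and suppose that a box $T\subseteq N_c$ of the cover meets $\mathsf{dom}(\mathcal X\cup\mathcal R,\mathbf v)$. Then $T$ meets $Q$, so it contains a sample point $\mathbf a$. Also $v_i\in T_i$ for all $i\in\mathcal X\cup\mathcal R$. The hybrid of $\mathbf a$ thus lies in $T$, and Step 2 would not have returned. □

When the algorithm succeeds, (b) shows that its output is the union of a ground-truth AXp and the padding. In particular, every feature of $\mathcal X$ is relevant, i.e., it belongs to some AXp.

## 6 Limits of Model-Agnostic Explainers

In this section the features and classes are binary, and $\mu$ is uniform.

### 6.1 The Optimal Exponent

**Theorem 5.** *Fix $0<\varepsilon<1$ and $0<\zeta<\lambda(\varepsilon)$. Let $m,s\to\infty$ with $\log s=o(m)$. For every explainer with $n\le s^{\lambda(\varepsilon)-\zeta}$ queries, there is a decision tree with at most $s$ leaves such that:*

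*(a) at least half of the instances have a WAXp with one feature;*

*(b) on a uniform instance, the explainer returns a WAXp with at most $\varepsilon m$ features with probability at most $\varepsilon/2+o(1)$.*

*Proof.* Let $L=\lceil(\lambda(\varepsilon)-\zeta/2)\log s\rceil$ and $h=\lfloor\log((s-1)/(L+1))\rfloor$, so that $h=(1-o(1))\log s$. We build a random tree in three layers.

- The root tests a literal. If the test fails, it leads to a leaf of class 0.
- If the test succeeds, it leads to a complete binary tree of depth $h$.
- Each of the $2^h$ exits of that tree starts a chain of $L$ literal tests. A failed test leads to a leaf of class 0, and passing all of them leads to a leaf of class 1.

Each node independently picks a uniform feature among those not used by its ancestors. The signs of the literals are independent and uniform. The tree has $1+2^h(L+1)\le s$ leaves, and the root gives (a).

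By averaging, it suffices to prove the bound in (b) over the random tree, for each fixed $\mathbf v$ and each fixed outcome of the explainer's coins. Run the explainer on the constant classifier 0, and let $\mathcal X_0$ be its output. This run does not depend on the tree.

Any fixed point has class 1 with probability $2^{-L-1}$. Hence, except with probability $(n+1)2^{-L-1}=o(1)$, the instance and all the queried points have class 0 in the tree, and the explainer again returns $\mathcal X_0$. We may therefore assume $|\mathcal X_0|\le\varepsilon m$. Call a node *live* if some point of $\mathsf{dom}(\mathcal X_0,\mathbf v)$ reaches it. It remains to show that some leaf of class 1 is live with probability at least $1-\varepsilon/2-o(1)$.

The second layer fails to be live only if the root feature is in $\mathcal X_0$ and $\mathbf v$ fails the root test. This has probability at most $\varepsilon/2$. Condition on a root for which it does not happen.

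By continuity, fix $\varepsilon'\in(\varepsilon,1)$ with $\lambda(\varepsilon')>\lambda(\varepsilon)-\zeta/2$. Given its ancestors, a node picks a feature of $\mathcal X_0$ with probability at most $\varepsilon m/(m-h-L)$, which is at most $\varepsilon'$ for large $m$. A live node has one live child if it does, and two otherwise.

The live nodes of the second layer thus dominate a branching process with one child with probability $\varepsilon'$, and two otherwise. This process has bounded offspring and never dies out. So the size of its generation $h$, divided by $(2-\varepsilon')^h$, converges almost surely to a positive limit (Athreya and Ney 1972, Chapter I). With probability $1-o(1)$, at least $(2-\varepsilon')^h/h$ chains therefore start at live nodes.

Given the first two layers, each of these chains independently has a live leaf of class 1 with probability at least $(1-\varepsilon'/2)^L$. None of them does with probability at most
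$$\exp\big(-(2-\varepsilon')^h(1-\varepsilon'/2)^L/h\big).$$
This is $o(1)$, because
$$\log\big[(2-\varepsilon')^h(1-\varepsilon'/2)^L\big]=\big(\lambda(\varepsilon')h-L\big)\log\frac2{2-\varepsilon'}=\Omega(\log s).\qquad\square$$

The two bounds now meet. Call an explainer *adequate* for $(s,k,\varepsilon,\delta)$ if, for every classifier with $\sigma(\kappa)\le s$ and a uniform instance, each of the following events has probability at most $\delta$:

- the explainer errs;
- the instance has a WAXp with at most $k$ features, but the explainer returns more than $\varepsilon m$ features.

**Theorem 6.** *Fix $k\ge1$, $0<\varepsilon\le2/3$, $0<\delta<1/12$ and $b>0$, and let $s=\lceil m^b\rceil$. As $m\to\infty$, the least number of queries of an adequate explainer is*
$$s^{\lambda(\varepsilon)+o(1)}.$$
*This exponent is attained in polynomial time from a uniform random sample.*

*Proof.* On the tree of Theorem 5, Lemma 1 gives $\sigma(\kappa)\le s$. An adequate explainer would return a WAXp with at most $\varepsilon m$ features with probability at least $1/2-2\delta>1/3\ge\varepsilon/2$. As $\zeta$ is arbitrary, this proves the lower bound.

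For the upper bound, fix $0<\varepsilon'<\varepsilon$ and draw the sample of Theorem 2(b) for $\varepsilon'$. If there is an sbWAXp with at most $k$ features, return it with an $\varepsilon'$-padding. Otherwise return $\mathcal F$. This errs with probability at most $\delta$.

Every WAXp is an sbWAXp, and $|\mathcal R|+k\le\varepsilon m$ with probability $1-o(1)$. So the explainer is adequate for large $m$. It uses $s^{\lambda(\varepsilon')+o(1)}$ points, and $\varepsilon'$ can be taken arbitrarily close to $\varepsilon$. □

Solving $\lambda(\varepsilon)=a$ for $\varepsilon$ gives Table 1.

### 6.2 Necessity of the Assumptions

First, a failure probability is needed, even for small trees. This is the argument of Mencía et al. (2026).

**Proposition 3.** *If an explainer with $n$ queries never errs on trees with at most $s+m$ leaves, then on trees with at most $s$ leaves it always returns at least $m-\log(n+1)$ features.*

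*Proof.* Otherwise the domain of some output contains a point other than $\mathbf v$ that was not queried. Changing the class of this point adds at most $m$ leaves, leaves the run unchanged, and causes an error. □

Second, allowing failures gains almost nothing if the classifier is arbitrary.

**Proposition 4.** *Suppose an explainer with $n$ queries errs with probability at most $\delta$ on every classifier, for a uniform instance. Then, on every classifier, it returns a WAXp with at most $m-\log(n+1)-3$ features with probability at most $2\delta$.*

*Proof.* Given $\kappa$, obtain $\kappa'$ by changing the class of each point independently with probability $1/(4(n+1))$. Consider a run on $\kappa$ that returns such a WAXp. Its domain has at least $8(n+1)$ points.

The instance or a queried point is changed with probability at most $1/4$. No point of the domain is changed with probability at most $\exp(-2)<1/4$. So, with probability at least $1/2$, the run is the same on $\kappa'$ and errs. Since the error probability on each $\kappa'$ is at most $\delta$, the claim follows. □

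Third, polynomially many queries do not suffice for a worst-case instance.

**Proposition 5.** *Fix $0<\varepsilon<1$. For every explainer with $m^{o(\log m)}$ queries, there are a tree with at most $m^2+1$ leaves and an instance with a one-feature WAXp on which it returns a WAXp with at most $\varepsilon m$ features with probability at most $\varepsilon+o(1)$.*

*Proof.* Let $\mathbf v=\mathbf 0$, fix $\varepsilon'\in(\varepsilon,1)$, and let $r=\Theta(\log m)$ be the largest integer with $(1-\varepsilon')^r\ge m^{-1/2}$. Choose a uniform feature $i$, and $m$ independent uniform $r$-subsets $\mathcal Y_j$ of $\mathcal F\setminus\{i\}$. Give class 1 exactly to the points whose set of ones is some $\mathcal Y_j\cup\{i\}$. This classifier has a tree with at most $m^2+1$ leaves, and $\{i\}$ is a WAXp of $\mathbf v$.

A fixed point has class 1 with probability at most $m/\binom{m-1}r=m^{-\Omega(\log m)}$. As in Theorem 5, with probability $1-o(1)$ the explainer returns its output $\mathcal X_0$ for the constant classifier.

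Suppose $|\mathcal X_0|\le\varepsilon m$. Then $\mathcal X_0$ is a WAXp only if it contains $i$, which has probability at most $\varepsilon$, or meets every $\mathcal Y_j$. For large $m$, each $\mathcal Y_j$ avoids $\mathcal X_0$ with probability at least $(1-\varepsilon')^r$, so the latter has probability at most $\exp(-\sqrt m)$. Averaging over the classifier completes the proof. □

## 7 Conclusions

Short sample-based explanations can be made exact without access to the model's internals. For classifiers with polynomially many CXps on average and smooth distributions, a polynomial sample and a random constant fraction of the features turn explanations of bounded size into ground-truth ones, for most instances. For uniform binary features and $\varepsilon\le2/3$, we determined the optimal exponent of the sample size and showed that active sampling does not improve it.

The guarantee has clear limits. The bound on the number of CXps is an assumption that a polynomial sample cannot certify. That number is superpolynomial for majority, and it can be so for large ensembles and neural networks. The padding has linear size and carries no meaning of its own, since it only excludes counterexamples too rare to observe. Our results are also purely theoretical, and we report no experiments.

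Three questions remain open: (i) the optimal exponent for $\varepsilon>2/3$ and for other smooth distributions; (ii) whether queries remove the exponential dependence on $k$ for all classifiers with few CXps, as they do for small covers; and (iii) which classifiers with many CXps admit a comparable trade-off.

## References

Amgoud, L.; Cooper, M. C.; and Debbaoui, S. 2024. Axiomatic characterisations of sample-based explainers. In *ECAI*, 770–777.

Athreya, K. B., and Ney, P. E. 1972. *Branching Processes*. Springer.

Barceló, P.; Kozachinskiy, A.; Romero Orth, M.; Subercaseaux, B.; and Verschae, J. 2025. Explaining k-nearest neighbors: Abductive and counterfactual explanations. arXiv:2501.06078.

Blanc, G.; Koch, C.; Lange, J.; and Tan, L.-Y. 2022. The query complexity of certification. In *STOC*. arXiv:2201.07736.

Blanc, G.; Lange, J.; and Tan, L.-Y. 2021. Provably efficient, succinct, and precise explanations. In *NeurIPS*. arXiv:2111.01576.

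Bshouty, N. H. 1995. Exact learning Boolean functions via the monotone theory. *Inf. Comput.* 123(1):146–153.

Cooper, M. C., and Amgoud, L. 2023. Abductive explanations of classifiers under constraints: Complexity and properties. In *ECAI*, 469–476.

Gupta, M., and Manoj, N. S. 2022. An optimal algorithm for certifying monotone functions. arXiv:2204.01224.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. In *STOC*, 6–20.

Ignatiev, A.; Narodytska, N.; Asher, N.; and Marques-Silva, J. 2020. From contrastive to abductive explanations and back again. In *AIxIA*, 335–355.

Johnson, D. S. 1974. Approximation algorithms for combinatorial problems. *J. Comput. Syst. Sci.* 9(3):256–278.

Koriche, F.; Lagniez, J.; Mengel, S.; and Tran, C. 2024. Learning model agnostic explanations via constraint programming. In *ECML*, 437–453.

Lovett, S.; Wu, K.; and Zhang, J. 2020. Decision list compression by mild random restrictions. In *STOC*. arXiv:1909.10658.

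Marques-Silva, J.; Lefebre-Lobaina, J. A.; and Martinez, M. V. 2025. Efficient and rigorous model-agnostic explanations. In *IJCAI*, 2637–2646.

Mencía, C.; Béjar, R.; Mencía, R.; and Marques-Silva, J. 2026. Model-agnostic explanations by consensus. In *KR*.

Paturi, R.; Pudlák, P.; and Zane, F. 1999. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.* 1999.

Ribeiro, M. T.; Singh, S.; and Guestrin, C. 2018. Anchors: High-precision model-agnostic explanations. In *AAAI*, 1527–1535.

Rudin, C., and Shaposhnik, Y. 2023. Globally-consistent rule-based summary-explanations for machine learning models: Application to credit-risk evaluation. *J. Mach. Learn. Res.* 24:16:1–16:44.

Wäldchen, S.; Macdonald, J.; Hauch, S.; and Kutyniok, G. 2021. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.* 70:351–387.
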